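# Robust Global Minimum Cuts with Locally Budgeted and Nested Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under locally budgeted uncertainty, the items of a combinatorial problem are split into regions, and each region limits the cost increase an adversary may place in it. Goerigk and Lendl showed that selection stays polynomial in this model, while shortest paths, spanning trees and $s$-$t$ cuts become APX-hard.

We ask what happens to the global minimum cut problem, and whether the answer changes when regions contain subregions with budgets of their own.

For graphs with $n$ vertices and $m$ edges, we give a randomized exact algorithm with running time $O^*(m^{O(\log n)})$ for any constant nesting depth, and $O^*(m^{O(\log n(\log\log m)^2)})$ for arbitrary depth. Under the exponential time hypothesis, a known lower bound shows that these exponents are optimal up to doubly logarithmic factors. The problem is then neither polynomially solvable nor NP-hard.

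For constant depth we also give a randomized polynomial time approximation scheme. If regions may cross, two partitions suffice for strong NP-hardness.

## 1 Introduction

Let $G=(V,E)$ be a connected undirected multigraph with $n\ge2$ vertices and $m\ge2$ edges. A *cut* is the set of edges leaving a nonempty proper subset of $V$. Given a set $\mathcal U$ of cost vectors, the robust global minimum cut problem is
$$\min_{C\text{ cut}}\ \max_{c\in\mathcal U}\ \sum_{e\in C}c_e .$$
If $\mathcal U$ is an explicit list of scenarios, this is polynomial for lists of constant length and strongly NP-hard in general [1, 2]. For the budgeted sets of Bertsimas and Sim [3] it is polynomial.

Goerigk and Lendl [11] introduced locally budgeted uncertainty, where each of $K$ disjoint regions has its own budget. They reduce the robust problem to $2^K$ nominal problems. For unbounded $K$, each problem they study is either polynomial or APX-hard, and the $s$-$t$ cut problem is among the hard ones. They do not treat global cuts.

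Regions often come in levels, such as districts, cities and countries. We therefore allow any laminar family $\mathcal L$ of nonempty subsets of $E$ that contains all singletons, and set
$$\mathcal U=\Big\{c:\ c_e=\underline c_e+d_e\delta_e,\ \ \delta\ge0,\ \ \sum_{e\in P}\delta_e\le\Gamma_P\ \ \forall P\in\mathcal L\Big\}.\tag{1}$$
All data are nonnegative rationals. The *depth* $\ell$ is the largest number of sets in $\mathcal L$ that contain a common edge. Both variants of locally budgeted uncertainty in [11] have depth at most two. Adding a global budget gives depth at most three.

The closest earlier work is on the *hedge cut* problem, which asks for the fewest classes of an edge partition whose removal disconnects $G$. This is the locally budgeted case with $\underline c=0$, $d=1$ and all budgets equal to one. Ghaffari, Karger and Panigrahi [10] gave a randomized approximation scheme and an $n^{O(\log\mathrm{OPT})}$ algorithm for it. Fomin et al. [7] proved fixed-parameter tractability, and Jaffke et al. [13] proved a quasi-polynomial lower bound. Chandrasekaran, Chekuri and Zhu [4] report a strongly quasi-polynomial algorithm and an extension to a constant number of objectives. In all of these problems, a cut pays for a class either in full or not at all. Under (1), it can use any part of a budget, at every level. Arbitrary monotone submodular costs can be handled in planar graphs [8]. For general graphs, we are not aware of an earlier quasi-polynomial algorithm or approximation scheme for (1), even at depth two.

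We obtain the following results. Sections 2.1 and 2.2 describe the worst-case cost by covers in a tree and develop a contraction step. This gives an approximation scheme for constant depth in Section 2.3. Section 2.4 treats exact solutions. We first record the quasi-polynomial lower bound and show that crossing regions lead to NP-hardness. We then prove the main result, Theorem 3, which nearly matches the lower bound for every laminar family. Section 3 lists open questions.

The algorithms use random contraction [14]. Contracting many edges at once until some vertex defines a cheap cut follows [7, 10]. Our sampler is a variant of the group Steiner rounding of Garg, Konjevod and Ravi [9], analyzed by the second moment method as in percolation on trees [15]. The main new step, in Lemmas 3 and 4, is the choice of the sampling weights.

Throughout, $O^*$ hides factors polynomial in the input length. Running times are expected values, and algorithms succeed with probability at least $2/3$. The exponential time hypothesis (ETH) is taken in its version for randomized algorithms.

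## 2 Theoretical Results

### 2.1 A Covering Formulation

**Lemma 1.** *One may assume $\underline c=0$ and $d=1$. This leaves $n$ unchanged, does not increase the depth, and results in at most $m^2+m$ edges.*

*Proof.* Number the edges so that $d_1\ge\dots\ge d_m\ge d_{m+1}:=0$, and write $[i]=\{1,\dots,i\}$. Let $f(F)$ be the maximum of $\sum_{e\in F}\delta_e$ under the constraints in (1). These constraints define a polymatroid. By the greedy algorithm [5], the worst-case cost of $F$ is
$$\sum_{e\in F}\underline c_e+\sum_{i\in[m]}(d_i-d_{i+1})\,f(F\cap[i]).$$
For each $i$, create a parallel copy of the edges in $[i]$, with regions $P\cap[i]$ and budgets $(d_i-d_{i+1})\Gamma_P$. If regions coincide, keep the smallest budget. Add one more copy of $E$ with only the singleton budgets $\underline c_e$. The graph formed by these copies gives each cut its original worst-case cost. ∎

We view $\mathcal L$ as a tree under inclusion, with an additional root. It has at most $2m$ *nodes*, and its leaves are the edges of $G$. A node counts as lying below itself. Let $E_x$ be the set of edges below $x$. For a set $Y$ of nodes, write $E_Y=\bigcup_{y\in Y}E_y$, and $w(Y)=\sum_{y\in Y}w_y$ for any node values $w$. A set $Y$ of non-root nodes *covers* $F\subseteq E$ if $F\subseteq E_Y$.

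A *weighting* $w$ gives each non-root node a value in $[0,\infty]$, finite on leaves. A *$w$-flow* is a vector $\psi\in\mathbb R^E_{\ge0}$ with $\psi(x):=\sum_{e\in E_x}\psi_e\le w_x$ for all non-root $x$. Its value is $|\psi|=\sum_e\psi_e$. Let $f_w(F)$ be the largest value of a $w$-flow supported on $F$, so that $f_\Gamma$ is the worst-case cost. The max-flow min-cut theorem gives
$$f_w(F)=\min\{w(Y):Y\text{ covers }F\}.\tag{2}$$
The minimum is attained by an antichain in which every node contains an edge of $F$. Also, for every $Y$,
$$f_w(F\setminus E_Y)\ge f_w(F)-w(Y).\tag{3}$$

Two further notions are needed for deep trees. As in [12], put a non-root node and its child on the same *heavy path* if they have the same value $\lfloor\log_2|E_x|\rfloor$. At most one child qualifies. The root and each leaf form heavy paths by themselves. Every root-leaf path meets at most
$$h:=2+\min\{\ell,\lceil\log_2m\rceil\}$$
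heavy paths.

A weighting is *thin* if, going down any heavy path, each finite weight is at most half the previous finite weight. To *thin* a weighting, walk down each heavy path. Keep the first finite weight, and then every weight less than half of the last one kept. Set all other weights to $\infty$. If $w_y$ was finite, let $\sigma(y)$ be the lowest kept node at or above $y$ on its heavy path. Then
$$w_{\sigma(y)}\le2w_y.\tag{4}$$

### 2.2 Random Contraction

Our algorithms perform independent *runs* and return the best cut recorded. A run consists of *rounds*. In a round, let $p$ be the current number of vertices, and let $D_v$ be the set of non-loop edges at vertex $v$. The run stops if $p=1$. Otherwise each $D_v$ is a cut of $G$. We record these cuts and then contract a random set of edges. Loops are retained, so the tree never changes.

For the analysis, fix an optimal cut $C$ of cost $\lambda$ and an antichain $A$ that covers $C$ with $\Gamma(A)=\lambda$. As long as no edge of $C$ has been contracted, $p\ge2$. In each round, put $\lambda'=\min_vf_\Gamma(D_v)$.

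Call a weighting $w$ *$(\beta,\gamma)$-good* if some cover $Y$ of $C$ satisfies
$$w(Y)\le1\qquad\text{and}\qquad f_w(D_v\setminus E_Y)\ge\beta\ \text{ for at least }\gamma p\text{ vertices }v.$$

**Lemma 2.** *Given $w$ and $\beta\in(0,1]$, one can sample a set $S\subseteq E$ in time polynomial in the input length and $1/\beta$ with the following property. If $w$ is $(\beta,\gamma)$-good, then with probability at least $2^{-O(H/\beta)}$, the set $S$ is disjoint from $C$ and its contraction removes at least $\gamma p/4$ vertices. Here $H=\ell$ in general, and $H=O(h)$ if $w$ is thin.*

*Proof.* Replace each weight above one by one at a leaf, and by $\infty$ at an inner node. This preserves thinness, the weights on $Y$, and all flows of value at most one. Delete nodes of weight zero together with their subtrees. Their edges carry no flow and are never sampled. Skip nodes of infinite weight. For each remaining non-root node $x$, let $\pi(x)$ be its lowest remaining strict ancestor, possibly the root.

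Set $I_{\rm root}=\tau:=16H/\beta$ and proceed downwards. At $x$, put $b=w_xI_{\pi(x)}$. Let $N_x$ be the number of heads in $\lceil2b\rceil$ independent coin tosses of bias $b/\lceil2b\rceil$, with $N_x=0$ if $b=0$. Put $I_x=N_x/w_x$. Finally, let $S$ consist of the leaves $e$ with $N_e>0$.

Given the earlier choices, $N_x$ has mean $b$, has variance at most $b$, and is zero with probability at least $4^{-b}$. Thus $\mathbb E[I_x]=\tau$ and $\mathbb E[b]\le\tau$, which bounds the running time.

Consider a vertex $v$ with a $w$-flow of value $\beta$ on $D_v\setminus E_Y$. Removing entries below $\beta/(2m)$ leaves a flow $\psi$ with $|\psi|\ge\beta/2$. For each $e$ in its support,
$$\sum_{x:\,e\in E_x}\frac{\psi(x)}{w_x}\le H.\tag{5}$$
For $H=\ell$ this holds because each term is at most one. If $w$ is thin, split the path from $e$ to the root wherever the heavy path or $\lfloor\log_2\psi(x)\rfloor$ changes. This gives $O(\log m)$ pieces. Within a piece, the flow varies by a factor of at most two, and the finite weights at least double at each step upwards. Each piece therefore contributes at most four, and the sum is at most $\min\{\ell,O(\log m)\}=O(h)$.

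Now let
$$X=\sum_e\psi_eI_e=\tau|\psi|+\sum_x\psi(x)\,(I_x-I_{\pi(x)}).$$
The differences are uncorrelated, with mean zero and variance at most $\tau/w_x$. By (5),
$$\operatorname{Var}X\le\tau\sum_x\frac{\psi(x)^2}{w_x}\le\tau|\psi|H.$$
Chebyshev's inequality gives $\Pr[X=0]\le H/(\tau|\psi|)\le1/8$. So $S$ meets $D_v\setminus E_Y$ with probability at least $7/8$.

We may assume that $Y$ is an antichain. First reveal the choices at all nodes that are not below a node of $Y$. They determine $S\setminus E_Y$. They also determine $Z=\sum_yw_yI_{\pi(y)}$, summed over the undeleted nodes of $Y$, and $\mathbb E[Z]\le\tau$. By two applications of Markov's inequality, with probability at least $1/2$ we have $Z\le4\tau$ and $S\setminus E_Y$ meets at least $\gamma p/2$ of the sets $D_v$. Contraction then removes at least $\gamma p/4$ vertices.

Given such an outcome, all $N_y$ with $y\in Y$ are zero with probability at least $4^{-4\tau}$. In that case $S\cap C=\emptyset$. ∎

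We call a round *successful* if the event in Lemma 2 occurs.

### 2.3 Approximation for Constant Depth

**Theorem 1.** *For $\varepsilon\in(0,1]$, a cut of worst-case cost at most $(1+\varepsilon)\lambda$ can be found in time $O^*(n^{O(\ell/\varepsilon)})$.*

*Proof.* In each round, stop if $\lambda'=0$. Otherwise apply Lemma 2 with $w=\Gamma/\lambda'$ and $\beta=\varepsilon/2$.

If no suitable cut has been recorded, then $\lambda'>(1+\varepsilon)\lambda$. Hence $w(A)<1/(1+\varepsilon)$, and (3) gives $f_w(D_v\setminus E_A)\ge\varepsilon/2$ for all $v$. So $w$ is $(\varepsilon/2,1)$-good, and the round is successful with probability $2^{-O(\ell/\varepsilon)}$.

A run cannot begin with $\lceil\log_{4/3}n\rceil$ successful rounds, since $C$ would survive in a graph with one vertex. A run of this length therefore records a suitable cut with probability $n^{-O(\ell/\varepsilon)}$. Repetition completes the proof. ∎

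### 2.4 Exact Solutions

#### 2.4.1 Hardness Results

Jaffke et al. [13, Theorem 1] show that, under ETH, hedge cut with $K$ classes cannot be solved in time $(nK)^{o(\log n/(\log\log n)^2)}$. Removing parallel edges within each class gives $m\le Kn^2$. Their result thus applies directly.

**Corollary 1.** *Under ETH, robust global minimum cut with locally budgeted uncertainty cannot be solved in time $O^*(m^{o(\log n/(\log\log n)^2)})$.*

Faragó [6] proved that hedge cut is NP-hard if the classes may overlap arbitrarily. The next reduction shows that two partitions are enough.

**Theorem 2.** *If the regions are the parts of two partitions of $E$, robust global minimum cut is strongly NP-hard. This holds even if $\underline c=0$, $d=1$ and all budgets equal one.*

*Proof.* The adversary solves a bipartite matching linear program. By König's theorem, the cost of a cut is the least number of regions whose union contains it. We reduce from 3-SAT.

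**Given:** Variables $x_1,\dots,x_{\tilde n}$ and clauses $l_{j,1}\vee l_{j,2}\vee l_{j,3}$ for $j\in[\tilde m]$.

**Question:** Can all clauses be satisfied at once?

The vertices are *yes*, *no*, and $u_{j,i}$ for $j\in[\tilde m]$ and $i\in[3]$. Write $u_{\tilde m+1,1}=\textit{yes}$ and $u_{j,4}=\textit{no}$. The first partition has regions $P(x_i)$, and the second has regions $P(\bar x_i)$. We add the following edges:

- for all $j,i$, an edge $u_{j,i}u_{j+1,1}$ in $P(\bar l_{j,i})$ and an edge $u_{j,i}u_{j,i+1}$ in $P(l_{j,i})$;
- for each variable $x_i$, a spanning tree of new edges, all lying in both $P(x_i)$ and $P(\bar x_i)$;
- one further edge from $u_{1,1}$ to *yes*.

Complete both partitions with singletons.

A cut of cost at most $\tilde n$ exists if and only if deleting at most $\tilde n$ regions disconnects the graph. Every spanning tree must then lose an edge. So we must delete exactly one of $P(x_i)$ and $P(\bar x_i)$ for each $i$, and nothing else. Call a literal true if its region is deleted.

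Each $u_{j,i}$ keeps exactly one of its two forward edges. This edge leads to $u_{j+1,1}$ if $l_{j,i}$ is true, and to $u_{j,i+1}$ otherwise. These edges form two trees, rooted at *yes* and *no*. The further edge joins the trees exactly when $u_{1,1}$ leads to *no*, that is, when some clause is false. ∎

#### 2.4.2 A Quasi-Polynomial Time Algorithm for Unbounded Depth

An exact algorithm can only assume $\lambda'>\lambda$, and the gap may be exponentially small. The weighting from Theorem 1 is then too weak. We instead weight each node by the part of its budget that a typical vertex leaves unused.

Let $k=\lceil2\log_2h\rceil+k_0$ for a sufficiently large absolute constant $k_0$. Consider a round with $p\ge3k$ and $\lambda'>\lambda$. Put $\Gamma_{\rm root}=\lambda'$. For each vertex $v$, compute a $\Gamma$-flow $\varphi_v$ of value exactly $\lambda'$ on $D_v$, and define its *slack* at $x$ as
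$$s_v(x)=\Gamma_x-\varphi_v(x)\ge0.$$
For $i=0,\dots,k$, let $j_i=(k+i)\lfloor p/(3k)\rfloor$, so that $p/6\le j_i\le2p/3$. Let $\kappa^i_x$ be the $j_i$-th smallest of the $p$ slacks at $x$. These values are nondecreasing in $i$ and vanish at the root. At a leaf, $\kappa^i_e=\Gamma_e$, because at most two of the flows use $e$ and $j_i\ge3$.

Let $\Theta$ be the set of powers of two $t$ such that $(km)^{-c}\le t\kappa^i_x\le(km)^c$ for some $i$ and $x$, where $c$ is a sufficiently large constant. We define two types of thin weightings.

**Type I.** Choose $i\in[k]$, a rate $t\in\Theta$, an inner node $u$ (possibly the root), and optionally a node $y$ strictly below $u$. Thin $\kappa^i$ and multiply it by $t$. Give weight $\infty$ to $u$ and its ancestors. Give weight zero to all leaves outside $E_u$ or inside $E_y$.

**Type II.** Choose a non-root node $a$, and call the set of its strict ancestors the *spine*. Choose a rate $t_Q\in\Theta$ for each heavy path $Q$ that meets the spine. The rates must be nondecreasing from the root downwards and lie within a factor $4000m$ of each other. Spine nodes get weight $\infty$. Any other node $x$ gets weight $t_{Q(x)}\kappa^1_x$, where $Q(x)$ is the heavy path of its lowest ancestor on the spine. Thin the result.

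A rate sequence is determined by its first entry and a monotone sequence of at most $h$ integers from a range of size $O(\log m)$. There are $2^{O(h+\log m)}$ such integer sequences. Hence there are only $m^{O(1)}$ weightings of the two types. We show that one of them is good.

Call a node *live* if it is not below a node of $A$. For live $x$, let $A_x$ be the set of nodes of $A$ below $x$, and put $r_x=\Gamma_x-\Gamma(A_x)$. Then $r_{\rm root}=\lambda'-\lambda>0$, and $r_x\ge0$ elsewhere because $A$ is a cheapest cover. Put
$$\eta=\frac1{44k},\qquad\beta=\frac\eta{56}.$$

The first lemma shows that if Type I fails, then $\kappa^i(A)$ grows geometrically in $i$. The second uses this growth to find a good weighting of Type II.

**Lemma 3.** *If no weighting of Type I is $(\beta,\beta)$-good, then for all $i\in[k]$ and all live $x$,*
$$r_x+\frac{\kappa^{i-1}(A_x)}{2k}\ \le\ 2\kappa^i_x+\frac{\kappa^i(A_x)}{4k}.\tag{6}$$

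*Proof.* For a leaf, $A_x=\emptyset$ and $r_x=\kappa^i_x$. So let $x$ be an inner node. Write $\kappa=\kappa^i$, and let $\sigma$ refer to the thinning of $\kappa$. Let $\mu_y$ be the mean of the $j_i$ smallest slacks at $y$. Since $(j_i-j_{i-1})/j_i\ge1/(2k)$,
$$\kappa^{i-1}_y/(2k)\le\mu_y\le\kappa_y.\tag{7}$$

Mark the nodes of $A_x$, and process the live nodes $u$ below $x$ from the bottom up. Let $Y_u$ be the set of maximal marked nodes strictly below $u$, and put $\rho_u=\Gamma_u-\Gamma(Y_u)$. For $u\ne x$, apply these rules:

1. If $\rho_u+\kappa(Y_u)>14\kappa_u$, mark $u$ and put it into $B_1$.
2. Otherwise, if $u=\sigma(y)$ for a marked node $y\ne u$, mark $u$ and put it into $B_2$.

Let $B=B_1\cup B_2$. It contains no leaf. The sets $Y_u$ with $u\in B\cup\{x\}$ partition $A_x\cup B$. For these $u$, define
$$g_u=\rho_u+\mu(Y_u)-\mu_u,\qquad M_u=\kappa_u+\kappa(Y_u).$$
By (7),
$$\rho_u+\kappa(Y_u)\le g_u+M_u.\tag{8}$$

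**Claim:** $g_u\le\eta M_u$ for every $u\in B\cup\{x\}$.

**Proof of Claim:** Suppose that $g_u>\eta M_u$. We construct a good weighting of Type I.

For a vertex $v$, let $F_v=(D_v\cap E_u)\setminus E_{Y_u}$. Let $\theta_v$ be the least value $\kappa(X)$ of an antichain $X$ strictly below $u$ that covers $F_v$. Choose such an $X$ in which each node $z$ contains an edge of $F_v$. Then $z$ is live and unmarked, and $Y_z$ consists of the nodes of $Y_u$ below $z$. As Rule 1 did not apply to $z$,
$$\Gamma_z\le14\kappa_z+\sum_{y\in Y_z}(\Gamma_y-\kappa_y).$$
All flow of $\varphi_v$ through $u$ passes through $X$ or through a node of $Y_u$ that is not below $X$. Therefore
$$\Gamma_u-s_v(u)\le14\theta_v+\sum_{y\in Y_u}\big(\Gamma_y-\min\{s_v(y),\kappa_y\}\big),$$
or equivalently
$$14\theta_v\ge\xi_v:=\rho_u-s_v(u)+\sum_{y\in Y_u}\min\{s_v(y),\kappa_y\}.$$

Over any $j_i$ vertices, the mean of $\min\{s_v(y),\kappa_y\}$ is at least $\mu_y$. Over the $j_i$ vertices of smallest slack at $u$, the mean of $\xi_v$ is thus at least $g_u$. By (8), $\xi_v\le g_u+M_u\le2g_u/\eta$. So at least an $\eta/4$ fraction of these vertices have $\xi_v\ge g_u/2$. This gives at least $\eta p/24$ vertices with $\theta_v\ge g_u/28>0$.

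Let $\theta$ be the smallest value $\theta_v$ among them. Choose a power of two $t$ with $\eta/56<t\theta\le\eta/28$. Since $\theta$ is a sum of at most $m$ values $\kappa_z$, we have $t\in\Theta$. Moreover,
$$t\kappa(Y_u)\le tg_u/\eta\le28t\theta/\eta\le1.$$

Let $w$ be the Type I weighting given by $i,t,u$ and the node $y\in Y_u$ on the heavy path of $u$, if there is one. Every other $y'\in Y_u$ is kept by the thinning. Otherwise $\sigma(y')$ would lie strictly between $y'$ and $u$ and would be marked, contradicting the maximality of $y'$.

These nodes $y'$, together with the leaves whose weight was set to zero, form a cover $Y$ of $C$ with $w(Y)\le1$. We have $D_v\setminus E_Y=F_v$, and $f_w(F_v)\ge t\theta_v$ by (2). So $w$ is $(\beta,\beta)$-good, a contradiction. ⋄

For $u\in B_1$, the claim and (8) give $14\kappa_u<2M_u$, and hence $6\kappa_u\le\kappa(Y_u)$. Summing yields
$$6\kappa(B_1)\le\kappa(A_x)+\kappa(B_1)+\kappa(B_2).$$
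Each $u\in B_2$ equals $\sigma(y)$ for a marked node $y$ that is not kept, so $y\in A_x\cup B_1$. Different nodes $u$ have different nodes $y$. By (4),
$$\kappa(B_2)\le2\kappa(A_x)+2\kappa(B_1).$$
Together these give $\kappa(B_1)\le\kappa(A_x)$ and $\kappa(B)\le5\kappa(A_x)$.

Finally, sum the claim over $B\cup\{x\}$. The left side telescopes, and we obtain
$$r_x+\mu(A_x)-\mu_x\le\eta\big(\kappa_x+2\kappa(B)+\kappa(A_x)\big)\le\eta\kappa_x+11\eta\,\kappa(A_x).$$
With (7) and $11\eta=1/(4k)$, this proves (6). ∎

**Lemma 4.** *If (6) holds for all $i\in[k]$ and all live $x$, then some weighting of Type II is $(\beta,\beta)$-good.*

*Proof.* Put $\nu_x=\kappa^k(A_x)$ for live $x$, and $\nu=\nu_{\rm root}$. At the root, (6) gives $\kappa^i(A)>2\kappa^{i-1}(A)$. Using also (6) with $i=1$, we get
$$\nu>0,\qquad\kappa^1(A)\le2^{1-k}\nu,\qquad r_x\le2\kappa^1_x+\nu_x.\tag{9}$$

*Flows that avoid $A$.* Let $Z_v=\sum_{a\in A}\min\{s_v(a),\kappa^k_a\}\le\nu$. For each $a$, at least $p/3$ vertices have $s_v(a)\ge\kappa^k_a$. The mean of $Z_v$ is therefore at least $\nu/3$, and the set $W=\{v:Z_v\ge\nu/6\}$ has at least $p/5$ elements.

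Let $v\in W$, and let $X$ be an antichain of live nodes covering $D_v\setminus E_A$. Let $A'$ consist of the nodes of $A$ that are not below $X$. Then
$$\lambda'\le\Gamma(X)+\sum_{a\in A'}\varphi_v(a)=\sum_{x\in X}r_x+\lambda-\sum_{a\in A'}s_v(a).$$
Also $\sum_{x\in X}\nu_x=\kappa^k(A\setminus A')$. Hence $\sum_{x\in X}(r_x+\nu_x)\ge Z_v$. By (2) and (9), there is a flow $\psi^v$ of value $\nu/6$ on $D_v\setminus E_A$ with
$$\psi^v(x)\le2\kappa^1_x+2\nu_x\qquad\text{for all live }x.$$

Call a live node *blocked* if $\kappa^1_x<\nu_x$. The root is blocked. We have $\psi^v(x)\le4\nu_x$ at blocked nodes and $\psi^v(x)\le4\kappa^1_x$ at all other live nodes.

*A random spine.* Choose $a\in A$ with probability $\kappa^k_a/\nu$. A live node $x$ then lies on the spine with probability $\nu_x/\nu$. For each heavy path $Q$ meeting the spine, let $z_Q$ be its lowest spine node. Let $t_Q$ be the power of two in $[1/\nu_{z_Q},2/\nu_{z_Q})$, and let $w$ be the resulting weighting before thinning.

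Let $\mathcal E$ be the event that $\kappa^k_a\ge\nu/(2000m)$. Since $|A|\le m$, it fails with probability at most $1/2000$. If it holds, the rates are admissible for Type II, because $\kappa^k_a\le\nu_{z_Q}\le\nu$.

**Claim:** With probability at least $1/384$, at least $p/1920$ vertices satisfy $f_w(D_v)\ge1/48$.

**Proof of Claim:** Fix $v\in W$. For blocked $x$, let $\omega_x$ be the total flow of $\psi^v$ on edges whose lowest blocked ancestor is $x$. Then $\sum_x\omega_x=\nu/6$, and the sum of $\omega_z$ over blocked $z$ below $x$ is at most $4\nu_x$.

Let $\Lambda_v$ be the sum of $\omega_x/\nu_x$ over the blocked spine nodes. Then $\mathbb E[\Lambda_v]=1/6$. Two nodes can both lie on the spine only if one is below the other, so
$$\mathbb E[\Lambda_v^2]\le2\sum_x\ \sum_{z\text{ below }x}\frac{\omega_x}{\nu_x}\,\frac{\omega_z}{\nu_z}\,\frac{\nu_z}{\nu}\le\frac8\nu\sum_x\omega_x=\frac43.$$
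The Paley–Zygmund inequality gives $\Pr[\Lambda_v\ge1/12]\ge1/192$. Hence, with probability at least $1/384$, at least $|W|/384$ vertices have $\Lambda_v\ge1/12$.

It remains to show that $f_w(D_v)\ge\Lambda_v/4$. If the lowest blocked ancestor $x$ of an edge $e$ is on the spine, send $t_{Q(e)}\psi^v_e/4$ units to $e$. Send nothing to other edges. Since $z_{Q(e)}$ is below $x$, we have $t_{Q(e)}\ge1/\nu_x$. The total value is thus at least $\Lambda_v/4$. A node $z$ off the spine that carries some of this flow is live and not blocked. All edges below it have $Q(e)=Q(z)$, so it carries at most $t_{Q(z)}\psi^v(z)/4\le w_z$. ⋄

**Claim:** $\mathbb E[\mathbf 1_{\mathcal E}\,w(A)]=O(h^22^{-k})$.

**Proof of Claim:** Consider a heavy path $Q$ whose live nodes are $z_1,\dots,z_q$ from top to bottom, with $q\ge1$. Put $A_Q=A_{z_1}$ and $\nu_{z_{q+1}}=0$. By the definition of $w$,
$$w(A)\le\sum_{Q\text{ meeting the spine}}\frac{2\kappa^1(A_Q)}{\nu_{z_Q}}.$$
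The probability that $Q$ meets the spine and $z_Q=z_i$ is $(\nu_{z_i}-\nu_{z_{i+1}})/\nu$. On $\mathcal E$, only indices with $\nu_{z_i}\ge\nu/(2000m)$ occur. Summed over these indices,
$$\sum_i\frac{\nu_{z_i}-\nu_{z_{i+1}}}{\nu_{z_i}}\le\min\{\ell,\ 1+\ln(2000m)\}=O(h).$$
Indeed, each term is at most one, and each term but the last is at most $\ln(\nu_{z_i}/\nu_{z_{i+1}})$. Every node of $A$ belongs to at most $h$ sets $A_Q$. The expectation is therefore $O(h^2\kappa^1(A)/\nu)$, and (9) completes the proof. ⋄

Choose $k_0$ so that this expectation is at most $1/400000$. Then the probability that $\mathcal E$ fails or $w(A)>1/200$ is at most $1/1000<1/384$. So some choice of $a$ satisfies $\mathcal E$, the bound $w(A)\le1/200$, and the event of the first claim.

Let $\tilde w$ be the thinning of this $w$. It has Type II, and $\tilde w\ge w$. With $\sigma$ referring to this thinning, $Y=\sigma(A)$ covers $C$, and $\tilde w(Y)\le1/100$ by (4). By (3), at least $p/1920$ vertices satisfy
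$$f_{\tilde w}(D_v\setminus E_Y)\ge\frac1{48}-\frac1{100}\ge\frac1{100}.$$
Since $\beta\le1/1920$, the lemma follows. ∎

**Theorem 3.** *Robust global minimum cut with uncertainty set (1) can be solved exactly in time $O^*(m^{O(\log n\,\log^2h)})$. This is $O^*(m^{O(\log n)})$ for constant depth, and in particular for locally budgeted uncertainty with any number of regions. For arbitrary depth it is $O^*(m^{O(\log n(\log\log m)^2)})$.*

*Proof.* If $p<3k$, record all $2^{O(k)}=h^{O(1)}$ cuts of the current graph and end the run. Otherwise choose one of the $m^{O(1)}$ weightings of Types I and II uniformly at random, and apply Lemma 2 with $\beta=\Theta(1/k)$. If there is no such weighting, end the run.

Suppose that all earlier rounds were successful and no optimal cut has been recorded. Then $C$ is still a cut, and $\lambda'>\lambda$. If $p<3k$, we now record $C$. Otherwise, Lemmas 3 and 4 show that one of the weightings is $(\beta,\beta)$-good. It is thin, so the round is successful with probability at least $m^{-O(1)}2^{-O(hk)}$.

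A successful round multiplies $p$ by at most $1-\beta/4$. A run of $O(k\log n)$ rounds therefore records an optimal cut with probability at least
$$m^{-O(k\log n)}\,2^{-O(hk^2\log n)}.$$
As $h=O(\log m)$ and $k=O(\log h)$, it suffices to perform $m^{O(\log n\log^2h)}$ runs, each of polynomial expected time. ∎

## 3 Conclusions and Further Research

We have determined the time needed to find robust global minimum cuts under local and nested budgets, assuming ETH, up to doubly logarithmic factors in the exponent. Corollary 1 excludes polynomial time. NP-hardness is excluded as well, since Theorem 3 would then solve 3-SAT in quasi-polynomial time. Table 1 compares global cuts with $s$-$t$ cuts.

| Regions | $s$-$t$ cut (from [11]) | Global cut |
|---|---|---|
| Partition, $K=O(1)$ | P | P [11] |
| Partition, arbitrary $K$ | APX-hard | $m^{O(\log n)}$, PTAS |
| Laminar, constant depth | APX-hard | $m^{O(\log n)}$, PTAS |
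| Laminar, arbitrary depth | APX-hard | $m^{O(\log n(\log\log m)^2)}$ |
| Two partitions | APX-hard | strongly NP-hard |

*Table 1: Complexity of robust cut problems. The new algorithms are randomized, and polynomial factors are omitted.*

Several questions remain open. We do not know whether the factor $\log^2h$ in Theorem 3 can be removed, or whether an approximation scheme exists for unbounded depth. For hedge cuts, the scheme in [10] has exponent $O(\log(1/\varepsilon))$, whereas Theorem 1 needs $O(1/\varepsilon)$ for general budgets of constant depth. It would also be useful to derandomize both algorithms.
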